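\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\prefix}{\sqsubseteq}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\Dim}{\mathrm{Dim}}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\Dimfs}{\mathrm{Dim}_{\mathrm{FS}}}
\newcommand{\dimk}{\mathrm{dim}_{\mathrm{K}}}
\newcommand{\Dimk}{\mathrm{Dim}_{\mathrm{K}}}
\newcommand{\dimo}{\mathrm{dim}_{1}}
\newcommand{\Dimo}{\mathrm{Dim}_{1}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\env}{\bar{\alpha}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
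\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{notation}{Notation}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Weak Computability and the Divergence Formula\\ for Randomness and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\alpha$ and $\beta$ be positive probability measures on a finite alphabet. Call a sequence $R$ {\it $\alpha$-random} if every lower semicomputable $\alpha$-martingale is bounded on $R$, and let $\dim^\beta(R)$ and $\Dim^\beta(R)$ be the Billingsley dimensions defined by lower semicomputable gales. No oracles are allowed. For computable $\alpha$ and $\beta$, Lutz proved that every $\alpha$-random $R$ obeys the {\it divergence formula}
\[
\dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
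\]
This paper finds exactly how much computability the formula needs. It holds for all $\alpha$-random $R$ if and only if $\alpha$ is {\it weakly computable}, i.e., its probabilities are differences of left-c.e.\ reals. No computability of $\beta$ is needed. In contrast, the Kolmogorov complexity characterization of $\dim^\beta$, on which Lutz's proof rests, holds if and only if $\beta$ is weakly computable, and for almost every $\beta$ the two dimensions depend only on letter frequencies. For every positive $\alpha$, we also determine the set of all pairs $(\dim^\beta(R),\Dim^\beta(R))$ with $R$ $\alpha$-random, provided that $\beta$ is weakly computable or lies outside an explicit null set. Over two letters these cases cover all positive $\beta$.
\end{abstract}

\section{Introduction}\label{se:1}

The constructive dimensions $\dim(S)$ and $\Dim(S)$ of a sequence $S$ over an alphabet $\Sigma=\{0,\dots,k-1\}$ measure how unfavorable the payoffs can be made before effective gambling on $S$ stops being profitable \cite{Lutz03,AHLM}. Lutz and Mayordomo \cite{LM} let a probability measure $\beta$ set the odds. For computable, positive $\beta$, they extended theorems of \cite{May,AHLM} by showing that the resulting dimensions satisfy
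\begin{equation}\label{eq:1_1}
\dim^\beta(S)=\liminf_{w\to S}\frac{\K(w)}{\I_\beta(w)},\qquad
\Dim^\beta(S)=\limsup_{w\to S}\frac{\K(w)}{\I_\beta(w)},
\end{equation}
where $\K(w)$ is the Kolmogorov complexity of the prefix $w$ and $\I_\beta(w)=\log(1/\beta(w))$. From \eqref{eq:1_1}, Lutz \cite{Lutz11} derived the {\it divergence formula}
\begin{equation}\label{eq:1_2}
\dim^\beta(R)=\Dim^\beta(R)=F_\beta(\alpha),\qquad\text{where }
F_\beta(\alpha)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)},
\end{equation}
for computable, positive $\alpha$ and $\beta$ and all $\alpha$-random $R$. Here $\CH$ is Shannon entropy and $\D$ is Kullback-Leibler divergence. Later work developed a version for mutual dimension \cite{CL} and further connections between divergence and finite-state gambling \cite{HLMS}.

Lutz also proved a finite-state version of \eqref{eq:1_2}, and that version assumes nothing about the computability of $\alpha$ or $\beta$. Since \cite{Lutz11} formulates randomness and constructive dimension for arbitrary measures, one may ask how much computability \eqref{eq:1_2} itself requires.

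We answer this question, keeping the formulations of \cite{Lutz11}. Thus $R$ is {\it $\alpha$-random} if no lower semicomputable $\alpha$-martingale succeeds on it, the dimensions are defined by lower semicomputable gales, and neither measure is available as an oracle. All measures named $\alpha$ or $\beta$ are positive. The answer involves the {\it weakly computable} reals \cite{AWZ}, which are the differences of left-c.e.\ reals. They form a countable field that lies strictly between the computable reals and the limit computable reals. We call a measure on $\Sigma$ weakly computable if all its probabilities are.

Our first main theorem (Theorem \ref{th:3_4}) concerns the tool \eqref{eq:1_1}. It says that \eqref{eq:1_1} holds for all $S$ if and only if $\beta$ is weakly computable. For every other $\beta$, the periodic sequence $(01\cdots(k-1))^\infty$ has positive $\beta$-dimension, although its finite-state $\beta$-dimension is $0$. For $\beta$ outside a set $\E$ of Hausdorff dimension at most $k-2$, hence for almost every $\beta$, we show that $\dim^\beta(S)$ and $\Dim^\beta(S)$ are determined by the limit points of the letter frequencies of $S$ (Theorem \ref{th:3_5}).

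The divergence formula survives the loss of this tool. Our second main theorem (Theorem \ref{th:4_6}) says that, for every $\alpha$ and $\beta$,
\begin{equation}\label{eq:1_3}
\text{\eqref{eq:1_2} holds for all $\alpha$-random $R$}\iff\text{$\alpha$ is weakly computable.}
\end{equation}
So the computability hypothesis on $\beta$ can be deleted, and the one on $\alpha$ can be relaxed to weak computability and no further. For instance, the formula holds for the coin whose bias is Chaitin's $\Omega$.

Our third main theorem (Theorem \ref{th:5_3}) says what replaces the formula when $\alpha$ is arbitrary. Let $P(\alpha)$ be the polytope of probability measures on $\Sigma$ that satisfy every linear equation with weakly computable coefficients that $\alpha$ satisfies. Let $\env(a)$ be the largest probability that a member of $P(\alpha)$ gives to the letter $a$, and put
\begin{equation}\label{eq:1_4}
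L=\min_{\gamma\in P(\alpha)}\frac{\sum_a\gamma(a)\log(1/\env(a))}{\sum_a\gamma(a)\log(1/\beta(a))},\qquad
M=\min_{\gamma\in P(\alpha)}F_\beta(\gamma),\qquad
U=\max_{\gamma\in P(\alpha)}F_\beta(\gamma).
\end{equation}
If $\beta$ is weakly computable, and in particular if $\beta$ is uniform, then
\begin{equation}\label{eq:1_5}
\{(\dim^\beta(R),\Dim^\beta(R))\mid R\text{ is $\alpha$-random}\}=\{(x,y)\mid L\le x\le y\le U\}.
\end{equation}
If $\beta\notin\E$, then \eqref{eq:1_5} holds with $M$ in place of $L$. For $k=2$ these two cases are exhaustive. For the remaining $\beta$ over larger alphabets we prove only that the left-hand side of \eqref{eq:1_5} is contained in the right-hand side. It can happen that $L<M$. An $\alpha$-random sequence can then have smaller dimension than the divergence formula gives for {\it any} measure in $P(\alpha)$ (Example \ref{ex:5_4}).

The negative results depend on the fact that gales and martingales satisfy their defining conditions with equality. For computable $\alpha$, the martingale definition of randomness is equivalent to Martin-L\"of's definition by tests \cite{Schnorr}, but in general it is not. If $R$ is assumed to be random in the sense of tests, or of supermartingales, then \eqref{eq:1_2} holds for all $\alpha$ and $\beta$ (Proposition \ref{pr:4_5}).

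The closest earlier work is the following. Hitchcock \cite{Hit} and Fenner \cite{Fen} showed that gales define the same constructive dimension as supergales, for the uniform measure and for well-balanced computable measures, respectively. We use their idea of summing gales attached to individual strings. The new ingredient is a multiplier that makes finitely many weakly computable numbers left-c.e.\ at once, at an arbitrarily small cost in the growth rate. Kjos-Hanssen \cite{KH} showed that Martin-L\"of tests for a Bernoulli measure lose nothing when denied access to the bias. Kjos-Hanssen, Taveneaux, and Thapen \cite{KTT} showed that computable betting strategies can lose something. They also remarked that the bias can be recovered from any nontrivial martingale, and our negative results start from this remark. Barmpalias, Fang, and Lewis-Pye \cite{BFL} found the dimension threshold $1/2$ for effective mixtures of single-sided strategies against a fair coin. Our bound $L$ has the same source as their threshold: when bets are restricted, a late increase in the capital at a string must be paid for by a comparatively large increase in the initial capital.

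Section \ref{se:2} fixes definitions and collects facts about weakly computable reals. Sections \ref{se:3}, \ref{se:4}, and \ref{se:5} prove the three main theorems in turn. The proofs of several lemmas appear in the appendix.

\section{Preliminaries}\label{se:2}

\subsection{Strings, measures, and entropy}\label{sse:2_1}

Fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. The empty string is $\lambda$, the symbols of a string $w$ are $w[0],\dots,w[|w|-1]$, and $w\prefix S$ means that $w$ is a prefix of $S$. Limits as $w\to S$ are taken along the prefixes of $S$. Logarithms are to base $2$.

Let $\Delta\subseteq\R^k$ be the set of probability measures on $\Sigma$, and let $\mu$ be the uniform one. A measure is {\em positive} if none of its entries is $0$. {\em Throughout the paper, $\alpha$ and $\beta$ are positive members of $\Delta$.} We write $\one$ for the all-ones vector and $\beta^s$ for the vector with entries $\beta(a)^s$. Every nonnegative vector $c$ extends to strings by $c(w)=\prod_i c(w[i])$.

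Let $\#(a,w)$ count the occurrences of $a$ in $w$, and let $\pi_w(a)=\#(a,w)/|w|$. For $S\in\Sigma^\infty$, let $\Lambda(S)\subseteq\Delta$ be the nonempty compact set of limit points of $\pi_w$ as $w\to S$. For $c\in(0,1]^k$ and $\gamma\in\Delta$, put
\[
\CH(\gamma,c)=\sum_{a}\gamma(a)\log\frac1{c(a)},\qquad
\I_c(w)=\log\frac1{c(w)}=|w|\,\CH(\pi_w,c).
\]
The entropy of $\gamma$ is $\CH(\gamma)=\sum_a\gamma(a)\log(1/\gamma(a))$, with $0\log(1/0)=0$, and the Kullback-Leibler divergence is $\D(\gamma\|\beta)=\CH(\gamma,\beta)-\CH(\gamma)\ge0$. Hence
\[
F_\beta(\gamma)=\frac{\CH(\gamma)}{\CH(\gamma,\beta)},
\]
which is continuous on $\Delta$. Note that $\I_\beta(w)=\Theta(|w|)$.

\subsection{Gales, randomness, and dimensions}\label{sse:2_2}

A real number is {\em left-c.e.} if it is the limit of a computable nondecreasing sequence of rationals. A function $d:\Sigma^*\to[0,\infty)$ is {\em constructive} (lower semicomputable) if there are nonnegative rationals $d_t(w)$, computable from $t$ and $w$ and nondecreasing in $t$, that converge to $d(w)$. An {\em index} of $d$ is a program for such an approximation.

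For real $s\ge0$, an {\em $s$-$\beta$-gale} is a function $d:\Sigma^*\to[0,\infty)$ such that
\begin{equation}\label{eq:2_1}
d(w)=\sum_a\beta(a)^s\,d(wa)
\end{equation}
for all $w$. For $\gamma\in\Delta$, a nonnegative function $d$ is a {\em $\gamma$-martingale} if $d(w)=\sum_a\gamma(a)d(wa)$ for all $w$, and a {\em $\gamma$-supermartingale} if this holds with $\ge$. We say that $d$ {\em succeeds} on $S$ if $\limsup_{w\to S}d(w)=\infty$, and {\em succeeds strongly} if $\lim_{w\to S}d(w)=\infty$. A $0$-$\beta$-gale is bounded and never succeeds.

\begin{definition}[\cite{Lutz11}, section 2.4]
A sequence $R$ is {\em $\alpha$-random} if no constructive $\alpha$-martingale succeeds on $R$. The {\em $\beta$-dimension} $\dim^\beta(S)$ is the infimum of the reals $s\ge0$ for which some constructive $s$-$\beta$-gale succeeds on $S$. The {\em strong $\beta$-dimension} $\Dim^\beta(S)$ is defined in the same way with strong success.
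\end{definition}

The exponent $s$ need not be computable, and we make essential use of this.

The finite-state dimensions $\dimfs^\beta(S)$ and $\Dimfs^\beta(S)$ of \cite{Lutz11} are obtained by using the gales
\begin{equation}\label{eq:2_2}
d(w)=\beta(w)^{-s}\prod_{i<|w|}B(q_i)(w[i])
\end{equation}
instead of the constructive ones. Here $q_i$ is the state of a deterministic finite automaton after the first $i$ symbols of $w$, and $B$ assigns a rational member of $\Delta$ to each state.

We use {\em Ville's inequality} \cite{Ville}: if $d$ is a $\gamma$-supermartingale and $c>0$, then a sequence of independent letters with law $\gamma$ has a prefix $w$ with $d(w)\ge c$ with probability at most $d(\lambda)/c$.

\subsection{Kolmogorov complexity}\label{sse:2_3}

We write $\K$ for prefix-free complexity and use the following standard facts \cite{LV}.
\begin{enumerate}[(K1)]
\item The function $2^{-\K(w)}$ is constructive and has sum at most $1$. If $p$ is constructive and $\sum_wp(w)<\infty$, then $\K(w)\le\log(1/p(w))+O(1)$.
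\item $\K(v,u)=\K(v)+\K(u\mid v,\K(v))+O(1)$.
\end{enumerate}
By (K1), the function $m(w)=\sum\{2^{-\K(z)}\mid z\in\Sigma^*,\ w\prefix z0^\infty\}$ is constructive, and it satisfies
\begin{equation}\label{eq:2_3}
m(w)=\sum_am(wa),\qquad m(w)\ge2^{-\K(w)}.
\end{equation}

\begin{notation}
We write $\dimk^\beta(S)$ and $\Dimk^\beta(S)$ for the limit inferior and the limit superior in \eqref{eq:1_1}.
\end{notation}

\subsection{Weakly computable reals}\label{sse:2_4}

Let $\W$ be the countable set of differences of left-c.e.\ reals. Every value of a constructive function lies in $\W$.

\begin{theorem}[\cite{AWZ}]\label{th:2_1}
$\W$ is a field. A real number lies in $\W$ if and only if it is the limit of a computable sequence of rationals $x_t$ with $\sum_t|x_{t+1}-x_t|<\infty$.
\end{theorem}

The next closure property is known (see \cite{Rai}). A short proof is in the appendix.

\begin{lemma}\label{lm:2_2}
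If $\varphi$ is a computable, continuously differentiable real function on an open box in $\R^j$, and $x\in\W^j$ lies in this box, then $\varphi(x)\in\W$.
\end{lemma}

Our gales for weakly computable measures all come from the following fact.

\begin{lemma}[multiplier lemma]\label{lm:2_3}
Let $X$ be a finite set of nonnegative members of $\W$. The reals $\theta>0$ such that $\theta$ and all $\theta x$, $x\in X$, are left-c.e.\ form a dense subset of $(0,\infty)$.
\end{lemma}
\begin{proof}
We may assume $0\notin X$. By Lemma \ref{lm:2_2}, we can write $\log x=y_x-z_x$ with $y_x$ and $z_x$ left-c.e. For a positive rational $q$, let $\theta=q\,2^{\sum_xz_x}$. Then $\theta x=q\,2^{y_x+\sum_{x'\ne x}z_{x'}}$. The left-c.e.\ reals are closed under sums and under $t\mapsto q2^t$, so every such $\theta$ works.
\end{proof}

We also use the fact that a product of factors taken from a fixed finite set of nonnegative left-c.e.\ reals is left-c.e., uniformly in the list of factors.

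\section{Constructive dimensions for noncomputable measures}\label{se:3}

This section determines the measures $\beta$ for which \eqref{eq:1_1} holds, and computes the $\beta$-dimensions for almost every $\beta$. We begin by placing the $\beta$-dimensions between the complexity ratios and two quantities that only see letter frequencies.

\begin{definition}
The {\em memoryless $\beta$-dimensions} of $S$ are
\[
\dimo^\beta(S)=\inf_\eta\liminf_{w\to S}\frac{\I_\eta(w)}{\I_\beta(w)},\qquad
\Dimo^\beta(S)=\inf_\eta\limsup_{w\to S}\frac{\I_\eta(w)}{\I_\beta(w)},
\]
where $\eta$ ranges over the positive members of $\Delta$.
\end{definition}

A minimax computation, given in the appendix, evaluates them.

\begin{lemma}\label{lm:3_1}
For all $\beta$ and $S$,
\[
\dimo^\beta(S)=\min_{\gamma\in\Lambda(S)}F_\beta(\gamma),\qquad
\Dimo^\beta(S)=\max_{\gamma\in\conv\Lambda(S)}F_\beta(\gamma).
\]
\end{lemma}

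\begin{lemma}[sandwich lemma]\label{lm:3_2}
For all $\beta$ and $S$,
\[
\dimk^\beta(S)\le\dim^\beta(S)\le\dimo^\beta(S),\qquad
\Dimk^\beta(S)\le\Dim^\beta(S)\le\Dimo^\beta(S).
\]
\end{lemma}
\begin{proof}
Let $d$ be a constructive $s$-$\beta$-gale, and let $s'>s$. Choose rationals $r(a)\in[\beta(a)^{s'},\beta(a)^s]$. By \eqref{eq:2_1}, $\sum_{|w|=n}r(w)d(w)\le d(\lambda)$ for all $n$, so (K1) applies to $r(w)d(w)/(|w|+1)^2$. Whenever $d(w)\ge1$, it gives
\[
\K(w)\le s'\I_\beta(w)+2\log(|w|+1)+O(1).
\]
This proves both lower bounds.

For the upper bounds we choose the payoffs first and the exponent afterward. Let $\eta\in\Delta$ be positive, and let $t'>t>0$. Choose rationals
\[
f(a)\in[\eta(a)\beta(a)^{-t},\ \eta(a)\beta(a)^{-t'}].
\]
Then $f\cdot\beta^t\ge1\ge f\cdot\beta^{t'}$, so $f\cdot\beta^s=1$ for some $s\in[t,t']$. For this $s$, the function $w\mapsto f(w)$ is a computable $s$-$\beta$-gale, and $\log f(w)\ge t\I_\beta(w)-\I_\eta(w)$. It succeeds on $S$ if $t$ exceeds the limit inferior of $\I_\eta(w)/\I_\beta(w)$, and it succeeds strongly if $t$ exceeds the limit superior.
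\end{proof}

The odds $\beta^s$ determine $\beta$ even when $s$ is unknown.

\begin{lemma}\label{lm:3_3}
There is a computable, continuously differentiable map $\Psi:(0,1)^k\to\Delta$ such that $\Psi(\beta^s)=\beta$ for all $\beta$ and all $s>0$. In particular, if $\beta^s\in\W^k$ for some $s>0$, then $\beta$ is weakly computable.
\end{lemma}
\begin{proof}
For $c\in(0,1)^k$, the function $\tau\mapsto\sum_ac(a)^\tau$ decreases from $k$ to $0$ on $[0,\infty)$ and has negative derivative. The point $\tau(c)$ where it equals $1$ is therefore computable from $c$, and it is a smooth function of $c$ by the implicit function theorem. Put $\Psi(c)(a)=c(a)^{\tau(c)}$, and note that $\tau(\beta^s)=1/s$. The last assertion follows from Lemma \ref{lm:2_2}.
\end{proof}

We can now prove our first main theorem. Let $z_0=01\cdots(k-1)$ and $Z=z_0^\infty$.

\begin{theorem}[dichotomy for the Kolmogorov complexity characterization]\label{th:3_4}
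Let $\beta$ be a positive probability measure on $\Sigma$.
\begin{enumerate}
\item If $\beta$ is weakly computable, then, for all $S\in\Sigma^\infty$,
\[
\dim^\beta(S)=\dimk^\beta(S)\le\dimfs^\beta(S),\qquad
\Dim^\beta(S)=\Dimk^\beta(S)\le\Dimfs^\beta(S).
\]
\item If $\beta$ is not weakly computable, then
\[
\dim^\beta(Z)\ge\frac1{\I_\beta(z_0)}>0=\Dimk^\beta(Z)=\Dimfs^\beta(Z).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\beta$ is weakly computable. Then so are the numbers $\log(1/\beta(a))$. By the multiplier lemma, there is a dense set of $s>0$ for which all the numbers $s\log(1/\beta(a))$ are left-c.e. For these $s$, the function $\beta(w)^{-s}$ is constructive. By \eqref{eq:2_3}, $d(w)=m(w)\beta(w)^{-s}$ is then a constructive $s$-$\beta$-gale with
\[
\log d(w)\ge s\I_\beta(w)-\K(w).
\]
It succeeds on $S$ if $s>\dimk^\beta(S)$, and it succeeds strongly if $s>\Dimk^\beta(S)$. With Lemma \ref{lm:3_2}, this proves the two equalities. For the same values of $s$, the gales \eqref{eq:2_2} are constructive. Since they are nondecreasing in $s$, the two inequalities follow.

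Now suppose that $\beta$ is not weakly computable, and let $d$ be a constructive $s$-$\beta$-gale with $s>0$. We claim that there is a letter $a$ on which $d$ never stakes more than half its capital, i.e.,
\begin{equation}\label{eq:3_1}
\beta(a)^sd(wa)\le\tfrac12d(w)\quad\text{for all }w.
\end{equation}
Otherwise, choose for each $a$ a string $w_a$ violating \eqref{eq:3_1}. Then $d(w_a)>0$. The matrix $A$ with entries $A_{ab}=d(w_ab)/d(w_a)\in\W$ satisfies $A\beta^s=\one$. The matrix with entries $A_{ab}\beta(b)^s$ is stochastic and has diagonal entries greater than $1/2$, so it is strictly diagonally dominant and hence invertible. Thus $A$ is invertible, and $\beta^s=A^{-1}\one\in\W^k$. This contradicts Lemma \ref{lm:3_3}, proving the claim.

By \eqref{eq:2_1} and \eqref{eq:3_1}, $\beta(w)^sd(w)\le2^{-\#(a,w)}d(\lambda)$ for all $w$. If $z_0^j\prefix w\prefix z_0^{j+1}$, it follows that
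\[
d(w)\le2^{s(j+1)\I_\beta(z_0)-j}d(\lambda).
\]
Hence $d$ is bounded on $Z$ when $s\le1/\I_\beta(z_0)$. On the other hand, $\K(w)=O(\log|w|)$ as $w\to Z$, and a $k$-state automaton that bets everything on the next letter of $Z$ has capital $\beta(w)^{-s}\to\infty$ for every $s>0$.
\end{proof}

For most $\beta$, the dimensions sit at the opposite end of the sandwich.

\begin{definition}
Let $\E$ be the set of positive $\beta\in\Delta$ for which there exist $s>0$ and distinct $f,g\in\W^k$ with $f\cdot\beta^s=g\cdot\beta^s=1$.
\end{definition}

\begin{theorem}[collapse to memoryless dimensions]\label{th:3_5}
The set $\E$ has Hausdorff dimension at most $k-2$, so it is a null subset of $\Delta$. If $k=2$, it consists of exactly the positive weakly computable measures. For every positive $\beta\notin\E$ and every $S\in\Sigma^\infty$,
\[
\dim^\beta(S)=\min_{\gamma\in\Lambda(S)}F_\beta(\gamma),\qquad
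\Dim^\beta(S)=\max_{\gamma\in\conv\Lambda(S)}F_\beta(\gamma).
\]
\end{theorem}
\begin{proof}
If $f\ne g$ and the system $f\cdot c=g\cdot c=1$ has a solution, then $f$ and $g$ are linearly independent, so the solutions form an affine space of dimension $k-2$. There are countably many such spaces with $f,g\in\W^k$, and $\E$ is covered by their images under the locally Lipschitz map $\Psi$. This gives the dimension bound. If $k=2$, the unique solution lies in $\W^2$, so every member of $\E$ is weakly computable by Lemma \ref{lm:3_3}. Conversely, a weakly computable $\beta$ lies in $\E$, as witnessed by $s=1$, $f=\one$, and $g=(1/\beta(0),0,\dots,0)$.

Let $\beta\notin\E$, and let $d$ be a constructive $s$-$\beta$-gale that succeeds on $S$. Then $s>0$ and $d(\lambda)>0$. Whenever $d(w)>0$, the vector with entries $d(wa)/d(w)$ lies in $\W^k$ and has inner product $1$ with $\beta^s$. All these vectors are therefore equal to a single vector $f$, and $d(w)=d(\lambda)f(w)$ for all $w$.

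Define $\gamma\in\Delta$ by $\gamma(a)=f(a)\beta(a)^s$. For $0<\epsilon<1$, the measure $\eta=(1-\epsilon)\gamma+\epsilon\mu$ is positive. Whenever $d(w)\ge d(\lambda)$ we have $\gamma(w)\ge\beta(w)^s$, so
\[
\I_\eta(w)\le s\I_\beta(w)+|w|\log\frac1{1-\epsilon}.
\]
Letting $\epsilon\to0$ shows that $\dimo^\beta(S)\le s$, and that $\Dimo^\beta(S)\le s$ if $d$ succeeds strongly. Lemmas \ref{lm:3_1} and \ref{lm:3_2} complete the proof.
\end{proof}

\section{Divergence formula for weakly computable measures}\label{se:4}

This section proves \eqref{eq:1_3}. The main step is to identify the measures that constructive martingales cannot tell apart from $\alpha$.

\begin{definition}
Let $V(\alpha)=\{h\in\W^k\mid h\cdot\alpha=0\}$. The {\em hull} of $\alpha$ is
\[
P(\alpha)=\{\gamma\in\Delta\mid h\cdot\gamma=0\text{ for all }h\in V(\alpha)\}.
\]
The {\em envelope} of $\alpha$ is the vector $\env\in(0,1]^k$ given by $\env(a)=\max_{\gamma\in P(\alpha)}\gamma(a)$.
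\end{definition}

The next lemma, proven in the appendix, consists of linear algebra and linear programming duality over $\W$.

\begin{lemma}\label{lm:4_1}
\leavevmode
\begin{enumerate}
\item $P(\alpha)$ is a polytope containing $\alpha$, and its vertices lie in $\W^k$. It equals $\{\alpha\}$ if and only if $\alpha$ is weakly computable.
\item Every constructive $\alpha$-martingale is a $\gamma$-martingale for every $\gamma\in P(\alpha)$.
\item For each $a\in\Sigma$ there is a nonnegative $f_a\in\W^k$ with $f_a\cdot\alpha=1$ and $f_a(a)\ge1/\env(a)$.
\end{enumerate}
\end{lemma}

A martingale that uses the payoff vectors $f_a$ need not be constructive. We repair this by discounting each finite-horizon strategy in advance.

\begin{lemma}\label{lm:4_2}
For each $a\in\Sigma$, let $g_a\in\W^k$ be nonnegative with $g_a\cdot\alpha=1$. For every $\epsilon>0$ there is a constructive $\alpha$-martingale $d$ such that
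\[
d(w)\ge2^{-\K(z)-\epsilon|w|}\prod_{i<|w|}g_{z[i]}(w[i])
\]
for all strings $w$ and $z$ of equal length.
\end{lemma}
\begin{proof}
By the multiplier lemma, choose $\theta\in(2^{-\epsilon},1)$ such that $\theta$ and all $\theta g_a(b)$ are left-c.e. For $z\in\Sigma^*$, put
\[
d^{z}(w)=\theta^{|z|}\prod_{i<\min\{|z|,|w|\}}g_{z[i]}(w[i]).
\]
This is an $\alpha$-martingale with $d^z(\lambda)\le1$, so $d^z(w)\le1/\alpha(w)$. Each value $d^z(w)$ is a product of $|z|$ factors of the form $\theta$ or $\theta g_a(b)$, so $d^z$ is constructive, uniformly in $z$. By (K1), $d=\sum_z2^{-\K(z)}d^z$ is as required.
\end{proof}

\begin{lemma}\label{lm:4_3}
If $R$ is $\alpha$-random, then $\Lambda(R)\subseteq P(\alpha)$, and $\K(w)\ge\I_{\env}(w)-o(|w|)$ as $w\to R$.
\end{lemma}
\begin{proof}
Suppose that $\gamma\in\Lambda(R)\setminus P(\alpha)$. Choose $h\in V(\alpha)$ with $h\cdot\gamma>0$. For a small rational $q>0$, the vector $g=\one+qh$ is positive, and
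\[
c=\sum_a\gamma(a)\log g(a)>0.
\]
Apply Lemma \ref{lm:4_2} with every $g_a$ equal to $g$, with $\epsilon=c/2$, and with $z=0^{|w|}$. Along prefixes of $R$ with $\pi_w\to\gamma$, we get $\log d(w)\ge(c/2-o(1))|w|$. This contradicts the randomness of $R$.

Next apply Lemma \ref{lm:4_2} with the vectors $f_a$ of Lemma \ref{lm:4_1} and with $z=w$. It gives
\[
\log d(w)\ge\I_{\env}(w)-\K(w)-\epsilon|w|.
\]
Since $d$ is bounded on $R$ and $\epsilon$ is arbitrary, the second assertion follows.
\end{proof}

Recall the numbers $L$, $M$, and $U$ from \eqref{eq:1_4}. In the present notation, $L$ is the minimum of $\CH(\gamma,\env)/\CH(\gamma,\beta)$ over $P(\alpha)$. Since $\gamma\le\env$ for all $\gamma\in P(\alpha)$, we have $L\le M\le U$.

\begin{corollary}[divergence bounds]\label{co:4_4}
For all positive $\alpha$ and $\beta$ and every $\alpha$-random $R$,
\[
L\le\dim^\beta(R)\le\Dim^\beta(R)\le U.
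\]
\end{corollary}
\begin{proof}
By Lemmas \ref{lm:3_2} and \ref{lm:4_3},
\[
\dim^\beta(R)\ge\liminf_{w\to R}\frac{\I_{\env}(w)}{\I_\beta(w)}=\min_{\gamma\in\Lambda(R)}\frac{\CH(\gamma,\env)}{\CH(\gamma,\beta)}\ge L.
\]
Since $\conv\Lambda(R)\subseteq P(\alpha)$, Lemmas \ref{lm:3_1} and \ref{lm:3_2} give $\Dim^\beta(R)\le U$.
\end{proof}

Supermartingales can round their payoffs down to rationals. For them, standard arguments and the sandwich lemma remove every computability hypothesis.

\begin{proposition}\label{pr:4_5}
Let $\alpha$ and $\beta$ be positive. If no constructive $\alpha$-supermartingale succeeds on $R$, then $\dim^\beta(R)=\Dim^\beta(R)=F_\beta(\alpha)$. This applies to every $R$ that passes all oracle-free Martin-L\"of tests for $\alpha$, hence to $\alpha$-almost every $R$.
\end{proposition}
\begin{proof}
Given $\gamma\ne\alpha$ in $\Delta$, choose a rational vector $h$ with $h\cdot\alpha<0<h\cdot\gamma$. For a small rational $q>0$, the vector $g=\one+qh$ is positive and has $\sum_a\gamma(a)\log g(a)>0$. The computable $\alpha$-supermartingale $w\mapsto g(w)$ would succeed on $R$ if $\gamma\in\Lambda(R)$. Hence $\Lambda(R)=\{\alpha\}$, and $\Dimo^\beta(R)=F_\beta(\alpha)$.

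Given $\epsilon>0$, choose rationals $r(a)\in[2^{-\epsilon}/\alpha(a),1/\alpha(a)]$. By \eqref{eq:2_3}, $m(w)r(w)$ is a constructive $\alpha$-supermartingale. It is bounded on $R$, so $\K(w)\ge\I_\alpha(w)-\epsilon|w|-O(1)$ for $w\prefix R$. Hence $\dimk^\beta(R)\ge F_\beta(\alpha)$, and Lemma \ref{lm:3_2} gives the formula.

Finally, if $d$ is a constructive $\alpha$-supermartingale and $c>d(\lambda)$ is rational, then by Ville's inequality the sets $\{S\mid d(w)>2^jc\text{ for some }w\prefix S\}$ form a Martin-L\"of test that covers every sequence on which $d$ succeeds.
\end{proof}

Our second main theorem now follows.

\begin{theorem}[exact hypothesis for the divergence formula]\label{th:4_6}
Let $\alpha$ and $\beta$ be positive probability measures on $\Sigma$. If $\alpha$ is weakly computable, then every $\alpha$-random $R$ satisfies
\[
\dim^\beta(R)=\Dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha\|\beta)}.
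\]
If $\alpha$ is not weakly computable, then there is an $\alpha$-random $R$ for which neither dimension has this value.
\end{theorem}
\begin{proof}
If $\alpha$ is weakly computable, then $P(\alpha)=\{\alpha\}$ and $\env=\alpha$. Thus $L=U=F_\beta(\alpha)$, and Corollary \ref{co:4_4} applies.

Otherwise $P(\alpha)$ contains a nondegenerate segment of positive measures. The strictly concave function $\gamma\mapsto\CH(\gamma)-F_\beta(\alpha)\CH(\gamma,\beta)$ does not vanish identically on this segment, so some positive $\gamma\in P(\alpha)$ has $F_\beta(\gamma)\ne F_\beta(\alpha)$. Choose $R$ on which no constructive $\gamma$-supermartingale succeeds. Then $R$ is $\alpha$-random by part 2 of Lemma \ref{lm:4_1}, and both of its $\beta$-dimensions equal $F_\beta(\gamma)$ by Proposition \ref{pr:4_5}.
\end{proof}

\section{Dimensions of random sequences for arbitrary measures}\label{se:5}

This section proves \eqref{eq:1_5} and its analog for $\beta\notin\E$. We build $\alpha$-random sequences from blocks of increasing length, controlling the frequencies and the complexity of each block.

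\begin{notation}
For $\gamma\in\Delta$, let
\[
T_n(\gamma)=\bigl\{u\in\Sigma^n\bigm|\gamma(u)>0\text{ and }\bigl|\#(a,u)-\lfloor n\gamma(a)\rfloor\bigr|\le n^{3/4}\text{ for all }a\bigr\}.
\]
This set can be described in $O(\log n)$ bits, by giving $n$, the support of $\gamma$, and the integers $\lfloor n\gamma(a)\rfloor$. By Hoeffding's inequality, its complement in $\Sigma^n$ has $\gamma$-probability at most $2k\exp(-2(n^{3/4}-1)^2/n)$. Fix $n_0\ge4$ such that this is at most $1/(4n^2)$ for all $n\ge n_0$.
\end{notation}

\begin{definition}
A block $u\in\Sigma^n$ is {\em safe} for a martingale $d$ after a string $v$ if $d(vw)\le d(v)+2n^{-2}$ for all $w\prefix u$.
\end{definition}

The following two lemmas are proven in the appendix. Part 2 of the first is the heart of the construction. The values of a constructive martingale can only be approximated from below, so it is not evident that a safe block can be identified in fewer than $n\CH(\gamma)$ bits. However, a constructive $\alpha$-martingale stays fair when the law of each letter is chosen anew from $P(\alpha)$, and such choices can give any prescribed block $u$ the probability $\env(u)$. As a result, knowing the single number $d(v)$ to a precision of about $\env(u)$ tells us when the approximation of $d(vu)$ has nearly converged.

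\begin{lemma}[block lemma]\label{lm:5_1}
For each $\gamma\in P(\alpha)$ there is a constant $c$ with the following property. Let $n\ge n_0$, let $d$ be a constructive $\alpha$-martingale with index $e$, and let $d(v)\le1$. Then, among the blocks $u\in T_n(\gamma)$ that are safe for $d$ after $v$,
\begin{enumerate}
\item at least one has $\K(u\mid v,\K(v))\ge n\CH(\gamma)-cn^{3/4}$, and
\item at least one has $\K(u\mid v,e)\le n\CH(\gamma,\env)+cn^{3/4}$.
\end{enumerate}
\end{lemma}

We do not have a universal $\alpha$-martingale at our disposal. The second lemma introduces the martingales one at a time, slowly enough that their indices cost little.

\begin{lemma}\label{lm:5_2}
There exist $n_1\ge n_0$ and, for $n\ge n_1$, constructive $\alpha$-martingales $D_n$ with indices $e_n$ such that $\K(e_n)\le\sqrt n$ and the following holds. Start with $v_{n_1}=\lambda$, and repeatedly put $v_{n+1}=v_nu_n$, where $u_n\in\Sigma^n$ is any block that is safe for $D_n$ after $v_n$. Then $D_n(v_n)\le1$ at every step, and the limit of the strings $v_n$ is $\alpha$-random.
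\end{lemma}

These lemmas yield our third main theorem.

\begin{theorem}[dimensions of $\alpha$-random sequences]\label{th:5_3}
Let $\alpha$ and $\beta$ be positive probability measures on $\Sigma$, let $L$, $M$, and $U$ be as in \eqref{eq:1_4}, and let
\[
\mathcal S=\{(\dim^\beta(R),\Dim^\beta(R))\mid R\text{ is $\alpha$-random}\}.
\]
\begin{enumerate}
\item If $\beta$ is weakly computable, then $\mathcal S=\{(x,y)\mid L\le x\le y\le U\}$.
\item If $\beta\notin\E$, then $\mathcal S=\{(x,y)\mid M\le x\le y\le U\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1, $\mathcal S$ is contained in the stated set by Corollary \ref{co:4_4}. In part 2, this follows from Theorem \ref{th:3_5} and Lemma \ref{lm:4_3}. It remains to realize a given pair $(x,y)$. In both parts we construct $R$ as in Lemma \ref{lm:5_2}, so $R$ is $\alpha$-random. For $j!\le n<(j+1)!$, let $\tau_n=x$ if $j$ is even and $\tau_n=y$ if $j$ is odd.

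\medskip
{\em Part 1.} Choose $\gamma^-,\gamma^+\in P(\alpha)$ with
\[
\CH(\gamma^-,\env)=L\,\CH(\gamma^-,\beta),\qquad\CH(\gamma^+)=U\,\CH(\gamma^+,\beta).
\]
We steer $\K(v_n)$ toward the target
\[
A_n=\sum_{n_1\le i<n}\tau_i\,\I_\beta(u_i).
\]
Let $E_n=\K(v_n)-A_n$. Below we use the fact that $\I_\beta(u)=n\CH(\gamma,\beta)+O(n^{3/4})$ for $u\in T_n(\gamma)$.

If $E_n>0$, take $u_n$ from part 2 of the block lemma, applied to $\gamma^-$, $D_n$, and $v_n$. Then
\[
\K(v_{n+1})-\K(v_n)\le\K(e_n)+\K(u_n\mid v_n,e_n)+O(1)\le L\,\I_\beta(u_n)+O(n^{3/4}).
\]
Since $\tau_n\ge L$, this gives $E_{n+1}\le E_n+O(n^{3/4})$.

If $E_n\le0$, take $u_n$ from part 1 of the block lemma, applied to $\gamma^+$, $D_n$, and $v_n$. The pair $(v_n,u_n)$ is computable from $v_{n+1}$ and $n$, so (K2) gives
\[
\K(v_{n+1})-\K(v_n)\ge\K(u_n\mid v_n,\K(v_n))-O(\log n)\ge U\,\I_\beta(u_n)-O(n^{3/4}).
\]
Since $\tau_n\le U$, this gives $E_{n+1}\ge E_n-O(n^{3/4})$.

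In either case $|E_{n+1}-E_n|=O(n)$. Hence, for some constant $C$,
\[
|E_{n+1}|\le\max\{|E_n|+Cn^{3/4},\ Cn\},
\]
and so $E_n=O(n^{7/4})$. Now $\I_\beta(v_n)=\Theta(n^2)$. If $v_n\prefix w\prefix v_{n+1}$, then $\K(w)$ and $\I_\beta(w)$ differ from their values at $v_n$ by $O(n)$, whence
\[
\frac{\K(w)}{\I_\beta(w)}=\frac{A_n}{\I_\beta(v_n)}+o(1).
\]
The quotient on the right is an average of the numbers $\tau_i\in\{x,y\}$ with weights $\I_\beta(u_i)=\Theta(i)$. When $n=(j+1)!$, the indices $i<j!$ carry a fraction $O(j^{-2})$ of the weight. Its limit inferior is therefore $x$, and its limit superior is $y$. Thus $\dimk^\beta(R)=x$ and $\Dimk^\beta(R)=y$, and Theorem \ref{th:3_4} completes part 1.

\medskip
{\em Part 2.} Traverse the segment from a minimizer to a maximizer of $F_\beta$ on $P(\alpha)$. Let $\gamma_y$ be the first point where $F_\beta=y$, and let $\gamma_x$ be the last point, up to and including $\gamma_y$, where $F_\beta=x$. On the segment $J$ joining these two points, $F_\beta$ has range $[x,y]$.

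At step $n$, use the block lemma to choose any safe $u_n\in T_n(\gamma_{\tau_n})$. For $v_n\prefix w\prefix v_{n+1}$, the vector $\pi_w$ is within $o(1)$ of the average of the vectors $\gamma_{\tau_i}$, $n_1\le i<n$, with weights $i$. As in part 1, it follows that $\Lambda(R)$ is contained in $J$ and contains both endpoints of $J$. Theorem \ref{th:3_5} now gives $\dim^\beta(R)=x$ and $\Dim^\beta(R)=y$.
\end{proof}

When $\alpha$ is weakly computable, both triangles shrink to the point given by the divergence formula. When $V(\alpha)=\{0\}$, as happens for almost every $\alpha$, we have $P(\alpha)=\Delta$, all constructive $\alpha$-martingales are constant, $L=M=0$, and $U=1$. Between these extremes $L$ and $M$ can differ.

\begin{example}\label{ex:5_4}
Let $k=3$ and $\beta=\mu$, so that the $\beta$-dimensions are the ordinary constructive dimensions. Choose $t\in(0,1)\setminus\W$, and let
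\[
\alpha=(1-t)\bigl(\tfrac12,\tfrac12,0\bigr)+t\bigl(\tfrac23,0,\tfrac13\bigr).
\]
The space $V(\alpha)$ contains $(-1,1,2)$. It is spanned by this vector, since otherwise $P(\alpha)=\{\alpha\}$, while $\alpha(2)=t/3\notin\W$. So $P(\alpha)$ is the segment between the two displayed measures, and $\env=(\frac23,\frac12,\frac13)$. Both minima in \eqref{eq:1_4} are attained at endpoints, which gives
\[
L=\frac{\frac12\log\frac32+\frac12\log2}{\log3}=\frac12,\qquad
M=1-\frac2{3\log3}\approx0.579.
\]
Hence some $\alpha$-random $R$ has $\dim(R)=\Dim(R)=\frac12$, and no $\alpha$-random sequence has smaller dimension. Yet every measure in $P(\alpha)$ has entropy greater than $0.57\log3$.
\end{example}

\newpage\appendix
\section{Appendix -- Proofs of Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{lm:2_2}}]
By Theorem \ref{th:2_1}, there is a computable sequence of rational points $x_t\to x$ with $\sum_t\|x_{t+1}-x_t\|<\infty$. After deleting finitely many terms, we may assume that they lie in a small closed box on which $\varphi$ is Lipschitz. Compute rationals $y_t$ with $|y_t-\varphi(x_t)|\le2^{-t}$. Then $y_t\to\varphi(x)$ and $\sum_t|y_{t+1}-y_t|<\infty$, so $\varphi(x)\in\W$.
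\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:3_1}}]
Write $\Lambda=\Lambda(S)$. For positive $\eta$, the limit inferior and the limit superior of $\I_\eta(w)/\I_\beta(w)$ are the minimum and the maximum of $\CH(\gamma,\eta)/\CH(\gamma,\beta)$ over $\gamma\in\Lambda$. Since $\inf_\eta\CH(\gamma,\eta)=\CH(\gamma)$, exchanging the two infima gives the first identity.

A ratio of positive linear functions has the same maximum on $\Lambda$ as on $\conv\Lambda$. Since $\CH(\gamma,\eta)\ge\CH(\gamma)$, it follows that $\Dimo^\beta(S)\ge\max_{\conv\Lambda}F_\beta$.

For the reverse inequality, let $Q$ be the closed $\epsilon$-neighborhood of $\conv\Lambda$ in $\Delta$. It is compact and convex, and it contains a positive measure. Let $\rho=\max_QF_\beta$, attained at $\eta$. The function
\[
\phi(\gamma)=\CH(\gamma)-\rho\,\CH(\gamma,\beta)
\]
has maximum $0$ on $Q$, attained at $\eta$. The measure $\eta$ is positive, because otherwise the derivative of $\phi$ at $\eta$ toward a positive member of $Q$ would be $+\infty$. For $\gamma\in Q$, the derivative of $\phi$ at $\eta$ in the direction $\gamma-\eta$ is
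\[
\sum_a(\gamma(a)-\eta(a))\Bigl(\log\frac1{\eta(a)}-\rho\log\frac1{\beta(a)}\Bigr)=\CH(\gamma,\eta)-\rho\,\CH(\gamma,\beta),
\]
and it is at most $0$. Hence $\Dimo^\beta(S)\le\rho$. Now let $\epsilon\to0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:4_1}}]
Let $h_1,\dots,h_r$ be a basis of $V(\alpha)$ over the field $\W$. Then
\[
P(\alpha)=\{\gamma\in\R^k\mid\gamma\ge0,\ \one\cdot\gamma=1,\ h_1\cdot\gamma=\dots=h_r\cdot\gamma=0\}
\]
is a polytope containing $\alpha$. Each vertex is the unique solution of a linear system with coefficients in $\W$, so it lies in $\W^k$. In particular, $P(\alpha)=\{\alpha\}$ implies $\alpha\in\W^k$. Conversely, let $\one_a$ be the $a$th unit vector. If $\alpha\in\W^k$, then $\one_a-\alpha(a)\one\in V(\alpha)$ for every $a$, so $P(\alpha)=\{\alpha\}$. This proves part 1.

If $d$ is a constructive $\alpha$-martingale and $w\in\Sigma^*$, then the vector with entries $d(wa)-d(w)$ lies in $V(\alpha)$. This proves part 2.

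For part 3, linear programming duality gives
\[
\env(a)=\min\Bigl\{y_0\Bigm|y\in\R^{r+1},\ y_0\one+\sum_{j=1}^ry_jh_j\ge\one_a\Bigr\}.
\]
Since $\one\cdot\alpha\ne0$, the vectors $\one,h_1,\dots,h_r$ are linearly independent over $\W$, hence also over $\R$. The feasible region therefore contains no line, and the minimum is attained at a vertex $y$. As above, $y\in\W^{r+1}$. The vector
\[
f_a=\frac1{y_0}\Bigl(y_0\one+\sum_{j=1}^ry_jh_j\Bigr)
\]
lies in $\W^k$ and satisfies $f_a\ge\one_a/\env(a)$ and $f_a\cdot\alpha=1$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:5_1}}]
All implied constants in this proof are independent of $n$, $d$, $e$, and $v$. Let
\[
G=\{u\in T_n(\gamma)\mid d(vw)<d(v)+n^{-2}\text{ for all }w\prefix u\}.
\]
By Lemma \ref{lm:4_1}, $w\mapsto d(vw)$ is a $\gamma$-martingale. By Ville's inequality, it reaches $d(v)+n^{-2}$ with probability at most
\[
\frac{d(v)}{d(v)+n^{-2}}\le\frac1{1+n^{-2}}\le1-\frac1{2n^2}.
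\]
Hence $G$ has $\gamma$-probability at least $1/(4n^2)$.

Each $u\in T_n(\gamma)$ has $\gamma(u)\le2^{-n\CH(\gamma)+O(n^{3/4})}$, so $\log|G|\ge n\CH(\gamma)-O(n^{3/4})$. All members of $G$ are safe, and by counting programs one of them has $\K(u\mid v,\K(v))\ge\log|G|-1$. This proves part 1.

For part 2, choose for each letter $a$ a vertex $\gamma_a$ of $P(\alpha)$ with $\gamma_a(a)=\env(a)$. For strings $w$ and $z$ of equal length, put
\[
p_w(z)=\prod_{i<|w|}\gamma_{w[i]}(z[i]).
\]
Since $d$ is a $\gamma_a$-martingale for every $a$, induction on $|w|$ gives the first of the identities
\begin{equation}\label{eq:a_1}
\sum_{|z|=|w|}p_w(z)\,d(vz)=d(v),\qquad p_w(w)=\env(w).
\end{equation}
The second holds by the choice of the $\gamma_a$.

The vertices $\gamma_a$ lie in $\W^k$. By the multiplier lemma, fix $\theta>0$ such that $\theta$ and all $\theta\gamma_a(b)$ are left-c.e. For $|w|=|z|\le n$, the number $\theta^np_w(z)$ is a product of $n$ of these reals. So there are nonnegative rationals $p_{w,t}(z)$, computable from $n$, $w$, $z$, and $t$, that are nondecreasing in $t$ and converge to $\theta^np_w(z)$. Let $d_t$ be the approximation of $d$ given by $e$.

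Put
\[
\delta=n^{-2}\min_{u\in T_n(\gamma)}\env(u),\qquad\text{so that}\qquad\log\frac1\delta=n\CH(\gamma,\env)+O(n^{3/4}).
\]
Let $l$ be the integer with $\theta^n\delta/2<2^{-l}\le\theta^n\delta$, and let $q=j2^{-l}$ be the largest integer multiple of $2^{-l}$ that is strictly less than $\theta^nd(v)$. Then
\begin{equation}\label{eq:a_2}
\theta^n(d(v)-\delta)\le q<\theta^nd(v).
\end{equation}
Since $0\le d(v)\le1$, we have $-1\le j<2/\delta$. Also $|l|=O(n)$. Therefore
\begin{equation}\label{eq:a_3}
\K(q)\le\log\frac1\delta+O(\log n).
\end{equation}

We now compute a block from $v$, $e$, $q$, and the description of $T_n(\gamma)$. First find the least $t$ such that
\begin{equation}\label{eq:a_4}
\sum_{|z|=|w|}p_{w,t}(z)\,d_t(vz)>q\quad\text{for all $w$ with }|w|\le n.
\end{equation}
Such a $t$ exists by \eqref{eq:a_1} and \eqref{eq:a_2}. Then output the lexicographically first $u\in T_n(\gamma)$ that minimizes $\max_{w\prefix u}d_t(vw)$. By \eqref{eq:a_3},
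\[
\K(u\mid v,e)\le n\CH(\gamma,\env)+O(n^{3/4}).
\]

It remains to check that $u$ is safe. Let $w\prefix u$. By \eqref{eq:a_4} and \eqref{eq:a_2}, $\sum_zp_w(z)d_t(vz)>d(v)-\delta$. Since $d\ge d_t$, it follows from \eqref{eq:a_1} that
\[
\env(w)\bigl(d(vw)-d_t(vw)\bigr)\le\sum_{|z|=|w|}p_w(z)\bigl(d(vz)-d_t(vz)\bigr)<\delta.
\]
Now $\env(w)\ge\env(u)\ge n^2\delta$, so $d(vw)<d_t(vw)+n^{-2}$. Because $G$ is nonempty and $d_t\le d$, the minimizing block $u$ satisfies $d_t(vw)<d(v)+n^{-2}$. Hence $d(vw)<d(v)+2n^{-2}$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:5_2}}]
List the constructive $\alpha$-martingales as $d^{(1)},d^{(2)},\dots$. The list need not be effective. Choose $n_0\le n_1<n_2<\cdots$ successively so that, for each $j\ge1$,
\begin{enumerate}[(i)]
\item $2^{-n_j^3}d^{(j)}(w)\le n_j^{-2}$ whenever $|w|\le n_j^2$, and
\item the martingale $\sum_{i=1}^{j}2^{-n_i^3}d^{(i)}$ has an index of complexity at most $\sqrt{n_j}$.
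\end{enumerate}
Both conditions hold for all sufficiently large $n_j$. For (i), this is because $d^{(j)}(w)\le d^{(j)}(\lambda)/\alpha(w)$. For (ii), once $n_1,\dots,n_{j-1}$ and indices of $d^{(1)},\dots,d^{(j)}$ are fixed, an index of the sum is computable from $n_j$, so it has complexity $O(\log n_j)$. For $n_j\le n<n_{j+1}$, let $D_n$ and $e_n$ be the martingale and the index in (ii).

Suppose that the blocks are chosen safely. Since $|v_n|\le n^2$, condition (i) gives $D_{n_1}(\lambda)\le n_1^{-2}$ and $D_n(v_n)\le D_{n-1}(v_n)+n^{-2}$ for $n>n_1$. Along the block $u_n$, the value of $D_n$ exceeds $D_n(v_n)$ by at most $2n^{-2}$. By induction,
\[
D_n(w)\le3\sum_{i=n_1}^ni^{-2}<1\quad\text{for }v_n\prefix w\prefix v_{n+1},
\]
where the last inequality uses $n_1\ge4$. The bound at $w=v_n$ depends only on the blocks before $u_n$, so $D_n(v_n)\le1$ is available when $u_n$ is chosen. Finally, for each $j$ we have $d^{(j)}(w)\le2^{n_j^3}$ for all prefixes $w$ of the limit that extend $v_{n_j}$. Hence the limit is $\alpha$-random.
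\end{proof}

\end{document}
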